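# ADAPTIVE CHOICE OF CONTROL LAWS IN LINEAR SYSTEMS: THE MINIMAL REGRET IS OF ORDER log log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear stochastic system with unknown parameters is run by choosing, at each time, one of finitely many feedback laws. For uniformly recurrent chains, Graves and Lai showed that the regret of a uniformly good rule is at least $(c(\theta)+o(1))\log n$. We determine what replaces this bound for linear systems that are stable under switching and have Gaussian, Laplace, or other exponential-power noise. The minimal regret is $(\gamma(\theta)+o(1))\log\log n$, where $\gamma(\theta)$ is positive exactly when $c(\theta)$ is. The constant is the value of a deterministic growth problem, and it allows for switching costs, several optimal laws, and an arbitrary compact parameter set. The lower bound holds almost surely. It is attained by a rule that experiments only at extreme states and uses each experiment to justify waiting for a more extreme one.

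**Key words.** adaptive control, switched linear systems, regret, extreme values, sequential testing, multiarmed bandits

**AMS subject classifications.** 93C40, 93E35, 60J20, 60G70, 62L05

## 1. Introduction and background.

Let $\{X_t\}$ be the controlled Markov chain on $\mathbf R^d$ given by

$$X_0=\varepsilon_0,\qquad X_{t+1}=\theta_{\phi_t}X_t+\varepsilon_{t+1}. \tag{1.1}$$

Here $\phi_t\in\{1,\dots,L\}$ is the feedback law used at time $t$, and $\theta_j$ is the closed-loop matrix of law $j$. The parameter $\theta=(\theta_1,\dots,\theta_L)$ is known only to lie in a compact set $\Theta$. This set is arbitrary, so it can express that the $\theta_j$ come from a common plant. An *adaptive rule* chooses $\phi_t$, possibly at random, from the history up to $X_t$.

Fix a norm $|\cdot|$ on $\mathbf R^d$, let $\|\cdot\|$ be its operator norm, and put $\|\theta-\lambda\|=\max_j\|\theta_j-\lambda_j\|$. We assume the following throughout.

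- **(A1)** The $\varepsilon_t$ are i.i.d. with density proportional to $\exp(-|z|^\alpha)$, where $\alpha>0$ is known.
- **(A2)** There are $C_0$ and $\rho<1$ such that $\|\theta_{j_m}\cdots\theta_{j_1}\|\le C_0\rho^m$ for all $\theta\in\Theta$, $m\ge0$ and $j_1,\dots,j_m$.
- **(A3)** The reward $r_j(x)$ for using law $j$ at state $x$ is a known measurable function with $|r_j(x)|\le C_0(1+|x|^p)$ for some $p>0$. The switching cost $a(\theta)\ge0$ is a known continuous function.

Gaussian noise with a known nonsingular covariance satisfies (A1) with $\alpha=2$, and Laplace noise does so with $\alpha=1$. Condition (A2) is stability under arbitrary switching. For $d=1$ it says only that every law is stable.

Law $j$ has the stationary distribution of $\sum_{s\ge0}\theta_j^s\varepsilon_s$. Its average reward $\mu_j(\theta_j)$ is continuous in $\theta_j$, by dominated convergence and the continuity of $x\mapsto Er_j(x+\varepsilon_0)$. Put

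$$\mu^*_\theta=\max_j\mu_j(\theta_j),\qquad \Delta_j(\theta)=\mu_\theta^*-\mu_j(\theta_j),\qquad J(\theta)=\{j:\Delta_j(\theta)=0\}.$$

Laws outside $J(\theta)$ are *inferior*. A change of law is *charged* unless both laws are in $J(\theta)$. Following Graves and Lai [9], define the regret $R_n(\theta)=E_\theta\sum_{t<n}\Delta_{\phi_t}(\theta)$, and let $S_n(\theta)$ be the expected number of charged changes in $\phi_0,\dots,\phi_n$. The overall regret is

$$W_n(\theta)=R_n(\theta)+a(\theta)S_n(\theta)=E_\theta Y_n, \tag{1.2}$$

where $Y_n$ is the same quantity without the expectations.

A rule is *uniformly good* in [9] if $R_n(\theta)=O(\log n)$ and $S_n(\theta)=o(\log n)$ for all $\theta$. Our lower bounds cover the larger class of *consistent* rules, for which $R_n(\theta)=o(n^b)$ for all $\theta$ and all $b>0$.

### 1.1. Logarithmic bounds and uniform recurrence.

Lai and Robbins [11] proved a logarithmic lower bound for multiarmed bandits. Agrawal, Teneketzis, and Anantharam [1] extended it to finite controlled chains, and Graves and Lai [9] to general state spaces. In (1.1), their set of bad parameters is

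$$B(\theta)=\{\lambda\in\Theta:\ \lambda_j=\theta_j\text{ for all }j\in J(\theta),\ \ J(\lambda)\cap J(\theta)=\emptyset\}. \tag{1.3}$$

Their constant $c(\theta)$ is the value of a linear program in the stationary Kullback–Leibler numbers. Here these numbers are finite, so $c(\theta)>0$ exactly when $B(\theta)\ne\emptyset$.

The bound $\liminf R_n(\theta)/\log n\ge c(\theta)$ is proved in [9] under uniform recurrence. That condition bounds the information in a single transition, and it excludes (1.1), where the information grows with the state. We ask how small the regret can be in this case.

Later work has found sharp coefficients of $\log n$ for finite Markov decision processes [2], [3], [4] and for structured bandits [6], [7]. Smaller orders are known when the optimal actions themselves supply the missing information [9], [10], which corresponds to $B(\theta)=\emptyset$. For linear-quadratic control with a continuum of gains, see [5], [14]. Work on online choice among finitely many controllers [13], [17] concerns stability, identification time, and sublinear regret.

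The idea of timing exploration appears in Wu, Guo, and Liu [18]. There an exogenous load scales the cost of exploring, which gives a smaller coefficient of $\log n$, or bounded regret if exploring is sometimes free. Goldenshluger and Zeevi [8] show how minimax rates depend on a covariate's distribution near a decision boundary. In our problem each inferior step has a fixed positive cost, and the rate is governed by the tail of the controlled state.

### 1.2. Experimentation at extreme states.

The following heuristic explains the answer. Suppose the log-likelihood ratio against the bad parameters has reached $u$. The apparently best law can then be used safely for about $e^u$ steps. During this time the state reaches a size of order $u^{1/\alpha}$. One inferior step at such a state adds about $qu$ to the log-likelihood ratio, for some $q>0$. The exponent $\alpha$ cancels because the same density governs both the extremes and the likelihood.

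Each inferior step therefore *multiplies* the evidence by $1+q$, and $\log\log n/\log(1+q)$ such steps bring it to $\log n$. A similar geometric growth of an error exponent occurs in the feedback code of Schalkwijk and Kailath [16].

Section 2 defines the constant $\gamma(\theta)$ and proves that $\liminf W_n(\theta)/\log\log n\ge\gamma(\theta)$ for every consistent rule. Section 3 constructs a uniformly good rule with $W_n(\theta)=O(\log\log n)$ at every $\theta$. Thus the logarithmic bound fails for (1.1) at every parameter where it is nontrivial. The rule attains $\gamma(\theta)$ simultaneously at all parameters satisfying a closure condition, and it can be tuned to attain it at any other given parameter. Section 3 also treats the loss of actual reward, for which the results are less complete. Section 4 contains the remaining proofs.

## 2. A growth problem and an asymptotic lower bound for the regret of consistent rules.

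Fix $\theta$ and write $J=J(\theta)$. If all laws are optimal, every rule has $W_n(\theta)=0$. We exclude this case and let $\Delta_{\min}$ be the smallest positive $\Delta_j(\theta)$. The letter $C$ denotes positive constants that depend only on the model and $\theta$.

We use the identity

$$E e^{s|\varepsilon_0|^\alpha}=(1-s)^{-d/\alpha},\qquad 0\le s<1, \tag{2.1}$$

and the following inequalities for $s,t\ge0$ and $\eta>0$:

$$(s+t)^\alpha\le(1+\eta)s^\alpha+C_\eta t^\alpha,\qquad |s^\alpha-t^\alpha|\le C(1+s^\alpha)|s-t|^{\min(1,\alpha)}\ \text{ if }|s-t|\le1. \tag{2.2}$$

A *word* is a nonempty finite sequence of laws. Call $z=(z_1,\dots,z_m)\in(\mathbf R^d)^m$ *feasible* if $\sum_s|z_s|^\alpha\le1$. The state reached from $0$ under a word $y$ of length $m$ and noise values $z$ is

$$\xi_\theta(y,z)=\sum_{s=1}^m\theta_{y_m}\cdots\theta_{y_{s+1}}z_s.$$

Let $D(\theta)$ be the set of all $\xi_\theta(y,z)$ with $m\ge1$, $y\in J^m$ and $z$ feasible. It is bounded and contains the unit ball.

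An *experiment* is a pair $e=(x,w)$, where $x\in D(\theta)$ and $w$ is any word. Its noiseless path is $x_1=x$, $x_{s+1}=\theta_{w_s}x_s$. Its information and cost are

$$I_e(\theta,\lambda)=\sum_{s=1}^{|w|}|(\theta_{w_s}-\lambda_{w_s})x_s|^\alpha,\qquad \kappa(e)=\sum_{s:\,w_s\notin J}\Delta_{w_s}(\theta)+a(\theta)\nu(w). \tag{2.3}$$

Here $\nu(w)$ is the number of charged changes when $w$ is preceded and followed by a law in $J$. By (A2), $\sum_s|x_s|^\alpha\le C$. Hence the functions $I_e(\theta,\cdot)$ are uniformly equicontinuous and have a common bound $\bar I$.

A *plan* is a finite sequence of experiments $e_1,\dots,e_N$. Its *levels* against a nonempty set $B\subset\Theta$ are

$$u_0=1,\qquad u_i=1+\inf_{\lambda\in B}\sum_{l\le i}u_{l-1}I_{e_l}(\theta,\lambda). \tag{2.4}$$

Define $\gamma(\theta;\emptyset)=0$ and

$$\gamma(\theta;B)=\inf\Big\{\frac{\kappa(e_1)+\dots+\kappa(e_N)}{\log u_N}:\ \text{plans with }u_N>1\Big\},\qquad \gamma(\theta)=\gamma(\theta;B(\theta)). \tag{2.5}$$

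The value $\gamma(\theta;B)$ is nondecreasing in $B$ and is unchanged when $B$ is replaced by its closure. We also need the set

$$B^+(\theta)=\{\lambda:\lambda_j=\theta_j\text{ for all }j\in J\}\cap\operatorname{cl}\{\lambda\in\Theta:J(\lambda)\cap J=\emptyset\}.$$

It is compact and contains $B(\theta)$. It does not contain $\theta$, because $J(\lambda)\subset J$ for $\lambda$ near $\theta$.

Fix a basis $f_1,\dots,f_d$ of unit vectors. A *sweep* consists of the $dL$ one-letter experiments $(f_i,j)$. Its total information is at least $C^{-1}\|\theta-\lambda\|^\alpha$. Some fixed number of sweeps therefore has total information at least $1$ throughout $B^+(\theta)$. Call these sweeps a *standard block*, and let $\kappa_0$ be its cost.

**LEMMA 1.** *Let $\emptyset\ne B\subset B^+(\theta)$.*

(i) *$0<\gamma(\theta;B)<\infty$.*

(ii) *The final level of a concatenation of two plans is at least the product of their final levels.*

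(iii) *Let $M\ge1$ be an integer and $\delta=M^{-1}(2+\bar I)^{-M}$. Suppose that experiments $e_1,\dots,e_N$ and positive numbers $v_0,\dots,v_N$ satisfy*

$$v_i\le v_0+\sum_{l\le i}v_{l-1}\{I_{e_l}(\theta,\lambda)+\delta\}\quad\text{for all }\lambda\in B,\ 1\le i\le N. \tag{2.6}$$

*Then $\gamma(\theta;B)\log(v_N/v_0)\le\sum_i\kappa(e_i)+\kappa_0(N/M+1)$.*

*Proof.* (i) A standard block ends at level at least $2$, so $\gamma(\theta;B)\le\kappa_0/\log2$. In any plan $u_i\le(1+\bar I)u_{i-1}$, and $u_i=u_{i-1}$ if $e_i$ uses no inferior law. Hence $\gamma(\theta;B)\ge\Delta_{\min}/\log(1+\bar I)$.

(ii) If the first plan ends at level $u$, its sum in (2.4) is at least $u-1$ for every $\lambda\in B$. By induction, each later level is at least $u$ times the corresponding level of the second plan.

(iii) Normalize $v_0=1$. We may increase the $v_i$ successively until each equals the infimum over $\lambda$ of the right side of (2.6). Then $v_{i-1}\le v_i\le(2+\bar I)v_{i-1}$, so

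$$\delta\sum_{gM<l\le\min(gM+M,N)}v_{l-1}\le v_{gM}\qquad(0\le gM<N).$$

Insert a standard block before each of $e_1,e_{M+1},e_{2M+1},\dots$. We claim that the level of the new plan just after $e_i$ is at least $v_i$.

Suppose this holds for smaller indices. Since levels never decrease, each $e_l$ with $l\le i$ has weight at least $v_{l-1}$ in (2.4). For $gM<i$, the block before $e_{gM+1}$ contributes at least $v_{gM}$ for every $\lambda\in B$. This covers the $\delta$-terms of its group and proves the claim. Now apply (2.5) to the new plan. ∎

*Example 1.* Let $d=1$ and $J=\{1\}$, and let $\Theta$ be a product $\Theta^{(1)}\times\dots\times\Theta^{(L)}$. Scale the state so that $|\cdot|$ is the absolute value. Then $D(\theta)$ is an interval with endpoints $\pm\bar x$, where

$$\bar x^\alpha=1\quad(\alpha\le1),\qquad \bar x^\alpha=\big(1-|\theta_1|^{\alpha/(\alpha-1)}\big)^{1-\alpha}\quad(\alpha>1),$$

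by Hölder's inequality. For $j\ne1$, let $b_j$ be the distance from $\theta_j$ to $\{\lambda_j\in\Theta^{(j)}:\mu_j(\lambda_j)>\mu^*_\theta\}$, omitting $j$ if this set is empty. Put $q_j=(b_j\bar x)^\alpha$. If $a(\theta)=0$, then

$$\gamma(\theta)=\sum_{j\ne1}\frac{\Delta_j(\theta)}{\log(1+q_j)}. \tag{2.7}$$

To see this, note that noiseless paths stay in $D(\theta)$. Splitting an experiment into one-letter experiments therefore keeps its cost and can only raise the levels. For one-letter experiments with starting points $x^{(l)}$, we have

$$u_i=\min_jv_i^j,\qquad v_i^j=1+b_j^\alpha\sum_{l\le i:\ e_l\text{ uses }j}u_{l-1}|x^{(l)}|^\alpha.$$

If law $j$ is used $N_j$ times, then $u_N\le v_N^j\le(1+q_j)^{N_j}$. This gives "$\ge$" in (2.7). For the converse, always use the law with the smallest $v^j$, from a point close to $\bar x$. Each step multiplies that $v^j$ by nearly $1+q_j$, and the ratios among the $v^j$ stay bounded.

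For Gaussian noise, the Graves–Lai constant and the new constant are thus

$$c(\theta)=\sum_{j\ne1}\frac{2\Delta_j(\theta)(1-\theta_j^2)}{b_j^2},\qquad \gamma(\theta)=\sum_{j\ne1}\frac{\Delta_j(\theta)}{\log\{1+b_j^2/(1-\theta_1^2)\}}.$$

If $L=2$ and $a(\theta)\ge0$, splitting each word into its runs of law $2$ gives

$$\gamma(\theta)=\min_{l\ge1}\frac{l\Delta_2(\theta)+2a(\theta)}{\log\{1+q_2\sum_{s=0}^{l-1}|\theta_2|^{s\alpha}\}}.$$

*Example 2.* By induction in (2.4), $\log u_N\le\sum_i\log\{1+I_{e_i}(\theta,\lambda)\}$ for every $\lambda\in B(\theta)$. Hence

$$\gamma(\theta)\ge\inf\Big\{\sum_ec_e\kappa(e):\ c_e\ge0,\ \inf_{\lambda\in B(\theta)}\sum_ec_e\log\{1+I_e(\theta,\lambda)\}\ge1\Big\}, \tag{2.8}$$

where the sums are finite. The right side is the obvious analogue of the Graves–Lai program, and it agrees with (2.7). In general, however, it is too small.

Take $\alpha=2$, the Euclidean norm, $L=2$ and $0<b<1$. Let $\Theta$ consist of $\theta=(bI,0)$ and the points $(bI,b\psi\psi^{\mathsf T})$ with $|\psi|=1$. Let $r_2(x)=|x|^2$, and let $r_1$ be a constant strictly between the two possible values of $\mu_2$. Then $B(\theta)=\Theta\setminus\{\theta\}$, and $D(\theta)$ is a ball of radius $(1-b^2)^{-1/2}$.

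Only the first use of law $2$ in a word is informative, so it suffices to consider experiments $(x^{(i)},2)$. The level $u_i$ is the least eigenvalue of

$$V_i=V_{i-1}+u_{i-1}b^2x^{(i)}x^{(i)\mathsf T},\qquad V_0=I.$$

With $q=b^2/(1-b^2)$, we have $\det V_i\le(1+q)\det V_{i-1}$, and so $u_N^d\le(1+q)^N$. Cycling through the coordinate axes approaches equality. Therefore

$$\gamma(\theta)=\frac{d\,\{\Delta_2(\theta)+2a(\theta)\}}{\log(1+q)}.$$

Spreading the weights $c_e$ evenly over directions bounds the right side of (2.8) by $\{\Delta_2(\theta)+2a(\theta)\}/E\log(1+q\psi_1^2)$, with $\psi$ uniform on the sphere. As $b\to1$, this is smaller than $\gamma(\theta)$ by a factor tending to $d$.

**THEOREM 1.** *For every consistent rule and every $\theta\in\Theta$,*

$$\liminf_{n\to\infty}\frac{Y_n}{\log\log n}\ge\gamma(\theta)\quad\text{a.s. }[P_\theta],\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{W_n(\theta)}{\log\log n}\ge\gamma(\theta).$$

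*Proof.* The second statement follows from the first by Fatou's lemma. We may assume $B(\theta)\ne\emptyset$. Call $t$ an *inferior time* if $\phi_t\notin J$. Let $\sigma_i$ be the $i$th inferior time and $T_n$ the number of inferior times before $n$. Put

$$\Lambda_n(\lambda)=\sum_{t<n,\ \phi_t\notin J}|X_{t+1}-\lambda_{\phi_t}X_t|^\alpha.$$

*Step 1: change of measure.* This step is the argument of [11]. Fix $\lambda\in B(\theta)$. The likelihood ratio of $\theta$ to $\lambda$ for the history up to $X_n$ is $\exp\{\Lambda_n(\lambda)-\Lambda_n(\theta)\}\le\exp\Lambda_n(\lambda)$. Every law in $J$ is inferior under $\lambda$. Consistency and Markov's inequality therefore give, for $0<\eta<1$,

$$P_\theta\{\Lambda_n(\lambda)\le(1-\eta)\log n\}\le P_\theta\{T_n>n/2\}+n^{1-\eta}P_\lambda\{T_n\le n/2\}=O(n^{-\eta/2}).$$

Apply the Borel–Cantelli lemma along powers of $2$. Since $\Lambda_n$ is nondecreasing in $n$,

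$$\liminf_{n\to\infty}\Lambda_n(\lambda)/\log n\ge1\quad\text{a.s. }[P_\theta]. \tag{2.9}$$

*Step 2: the size of the noise.* Fix an integer $m\ge1$. By (2.1) and the Borel–Cantelli lemma, almost surely

$$\limsup_{t\to\infty}\frac1{\log t}\sum_{t-m<s\le t}|\varepsilon_s|^\alpha\le1,\qquad \max_{s\le t}|X_s|^\alpha\le C\log t\ \text{ for large }t. \tag{2.10}$$

The second bound follows from the first and (A2), and its constant does not depend on $m$.

Noise that follows an inferior time is much smaller. Since $\sigma_i$ is a stopping time, (2.1) gives $P_\theta\{\sigma_i<\infty,\ |\varepsilon_{\sigma_i+s}|^\alpha>3\log i\}\le Ci^{-3/2}$ for $s\ge1$. Hence, almost surely,

$$\max_{1\le s\le m}|\varepsilon_{\sigma_i+s}|^\alpha\le3\log i\quad\text{for all large $i$ with }\sigma_i<\infty. \tag{2.11}$$

*Step 3: extracting experiments from a sample path.* Fix $M$ and take $\delta$ from Lemma 1(iii). By equicontinuity, there is a finite set $B'\subset B(\theta)$ such that each $\lambda\in B(\theta)$ has a $\lambda'\in B'$ with $\sup_e|I_e(\theta,\lambda)-I_e(\theta,\lambda')|\le\delta/2$. Choose $\eta\in(0,1)$ with $\{(1+\eta)^2-1\}\bar I\le\delta/4$.

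Fix a sample path on which (2.9) holds for all $\lambda\in B'$, and (2.10) and (2.11) hold for all $m$. The value of $m$ is chosen below. The $O$-terms may depend on $m$ and on the path.

Write $\ell=\log\log n$. We need only consider large $n$ with $Y_n\le\gamma(\theta)\ell$, and for these $T_n=O(\ell)$. Divide the inferior times before $n$ into maximal *clusters*, within which successive times differ by at most $m$. Let $t_1<\dots<t_N$ be the starting times of the clusters that start at or after $\exp(\ell^2)$, and put $t_{N+1}=n$.

The earlier clusters end by time $\exp(\ell^2)+mT_n$, so (2.10) gives $\Lambda_{t_1}(\lambda)=O(\ell^3)$. With $v_0=\ell^4$, (2.9) then yields

$$\log t_1\le(1+\eta)\Lambda_{t_1}(\lambda)\le v_0\qquad(\lambda\in B'). \tag{2.12}$$

In particular $N\ge1$.

The $m$ laws used just before $t_i$ are optimal. By (2.10) and (A2), there is an $x^{(i)}\in D(\theta)$ with

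$$|X_{t_i}-(\log t_i)^{1/\alpha}x^{(i)}|\le C\rho^m(\log t_i)^{1/\alpha}.$$

Let $w$ be the word used from the first to the last time of this cluster. Put $e_i=(x^{(i)},w)$, with noiseless path $(x_s)$. By (2.11), each noise term entering during $w$ has $|\varepsilon|^\alpha=O(\log\ell)$. So for $t=t_i+s-1$ with $1\le s\le|w|$, (A2) gives

$$|X_{t+1}-\lambda_{w_s}X_t|\le(\log t_i)^{1/\alpha}\big\{|(\theta_{w_s}-\lambda_{w_s})x_s|+C\rho^{m+s}\big\}+O\big((\log\ell)^{1/\alpha}\big).$$

Raise this to the power $\alpha$, use (2.2), and sum over the inferior times of the cluster. We obtain

$$\Lambda_{t_{i+1}}(\lambda)-\Lambda_{t_i}(\lambda)\le\big\{(1+\eta)I_{e_i}(\theta,\lambda)+C'_\eta\rho^{m\alpha}\big\}\log t_i+O(\ell\log\ell),$$

where $C'_\eta$ depends on neither $m$ nor the path. Choose $m$ so that $2C'_\eta\rho^{m\alpha}<\delta/4$. Since $\log t_i\ge\ell^2$, for large $n$ and all $i\le N$,

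$$(1+\eta)\{\Lambda_{t_{i+1}}(\lambda)-\Lambda_{t_i}(\lambda)\}\le\{I_{e_i}(\theta,\lambda)+\delta/2\}\log t_i. \tag{2.13}$$

*Step 4: conclusion.* Put $v_i=\log t_{i+1}$ for $1\le i\le N$. By (2.9), $v_i\le(1+\eta)\Lambda_{t_{i+1}}(\lambda)$ on $B'$. Together with (2.12) and (2.13), this gives (2.6) on $B'$ with $\delta/2$ in place of $\delta$. By the choice of $B'$, (2.6) holds on $B(\theta)$.

Every change counted in $\sum_i\kappa(e_i)$ is charged in $Y_n$, except possibly the last. Thus $\sum_i\kappa(e_i)\le Y_n+a(\theta)$. Also $N\le Y_n/\Delta_{\min}$. Lemma 1(iii) gives

$$\gamma(\theta)(\ell-4\log\ell)\le\Big(1+\frac{\kappa_0}{M\Delta_{\min}}\Big)Y_n+a(\theta)+\kappa_0.$$

Let $n\to\infty$ and then $M\to\infty$. ∎

## 3. Construction of a rule that attains the bound.

*Example 1 (continuation).* With two laws and no switching cost, (2.7) suggests using the inferior law once at each of a sequence of times with $\log t_{i+1}\approx(1+q_2)\log t_i$. The difficulty lies in the waiting. If the law used while waiting is in fact inferior, the whole wait counts as regret. Each longer wait must therefore be preceded by a test with a correspondingly smaller error probability.

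The rule $\phi^*$ below estimates $\theta$, follows the cheapest plan for the estimate, and falls back on uniform experimentation if a test fails. This organization comes from the two testing phases of [9]; see also [7], [12]. The rule also uses optimal laws to obtain free information, as in the co-exploration of [2].

The rule runs in phases $k=3,4,\dots$. Phase $k$ inherits a *leader* $j_{k-1}$, with $j_2$ arbitrary. It uses the numbers

$$U=(k-1)!,\qquad \tau=e^{-\sqrt k},\qquad m_k=\lceil(\log k)^{1/2}\rceil,\qquad \zeta_k=(\log k)^{-1/(4\alpha)}. \tag{3.1}$$

Let $\omega(\zeta)$ be the supremum of $|\mu_j(\lambda_j)-\mu_j(\lambda'_j)|$ over all $j$ and all $\lambda,\lambda'\in\Theta$ with $\|\lambda_j-\lambda'_j\|\le\zeta$. Choose tolerances $\delta_k\to0$ with $\delta_k>2\omega(\zeta_k)$.

**Performing an experiment.** To perform $(x,w)$ *at level $u$* with a *waiting word* $y$ of length $k$, repeat $y$ until

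$$|X_t-(uU)^{1/\alpha}x|\le\tau U^{1/\alpha} \tag{3.2}$$

holds at the end of a repetition. If this has not happened after $\lceil e^{(u+1/k)U}\rceil$ repetitions, stop waiting and call the experiment a *miss*. In either case, apply $w$ and *record* its transitions. The *residual* of $\lambda$ on a set of recorded transitions is the sum of $|X_{t+1}-\lambda_{\phi_t}X_t|^\alpha$ over that set.

**Calibration.** A calibration of size $m$ performs $m$ sweeps at level $1/2$, with waiting word $(j_{k-1},\dots,j_{k-1})$. It returns a point with the smallest residual on these sweeps, chosen from a fixed finite $U^{-1/\alpha}$-net in $\Theta$.

**Outline of phase $k$.**

1. Obtain $\hat\theta$ from a calibration of size $m_k$. Put
$$\hat J=\{j:\Delta_j(\hat\theta)\le\delta_k\},\qquad \hat B=\{\lambda\in\Theta:\max_{j\in\hat J}\Delta_j(\lambda)\ge\delta_k\}.$$

2. A *schedule* consists of $N\le k^4$ experiments $e_i=(\xi_{\hat\theta}(y^i,z^i),w^i)$ and numbers $u_0,\dots,u_N\in[1,k]$. Here $y^i\in\hat J^k$, $z^i$ is feasible, $|w^i|\le k$, $u_0=1$ and $u_N=k$. A schedule is *admissible* if
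$$\inf_{\lambda\in\hat B}\sum_{l\le i}u_{l-1}I_{e_l}(\hat\theta,\lambda)\ge u_i+4/k\quad\text{whenever }u_i>1, \tag{3.3}$$
with $\inf\emptyset=\infty$. Choose an admissible schedule of least estimated cost, computed from (2.3) with $\hat\theta,\hat J$ in place of $\theta,J$. If there is none, go to step 4.

3. For $i=1,\dots,N$, perform $e_i$ at level $u_{i-1}$ with waiting word $y^i$. If $u_i>1$, test whether every $\lambda\in\hat B$ has residual at least $(u_i+3/k)U$ on $e_1,\dots,e_i$. At the first failure, go to step 4. If all tests are passed, choose $j_k\in\hat J$ and go to step 5.

4. Obtain $\tilde\theta$ from a calibration of size $km_k$, and choose $j_k\in J(\tilde\theta)$.

5. Use $j_k$ for $\lceil e^{kU}\rceil$ steps.

The estimate $\hat\theta$ takes finitely many values, and so does the cost of a schedule. Hence the minimum in step 2 is attained, and no question of measurability arises. The tuning constants are chosen for ease of proof, not for practical use.

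**THEOREM 2.** *For every $\theta\in\Theta$, the rule $\phi^*$ satisfies*

$$\limsup_{n\to\infty}\frac{W_n(\theta)}{\log\log n}\le\gamma(\theta;B^+(\theta))<\infty. \tag{3.4}$$

*In particular, it is uniformly good, and*

$$W_n(\theta)=(\gamma(\theta)+o(1))\log\log n \tag{3.5}$$

*at every $\theta$ with $B^+(\theta)=\operatorname{cl}B(\theta)$. At any other given $\theta$, (3.5) holds if $\delta_k$ tends to $0$ sufficiently slowly.*

Thus $\gamma(\theta)$ is the best possible constant at every $\theta$. The closure condition always holds when $\Theta$ is finite, and in general it follows from the last inequality in condition (C3) of [9]. No uniqueness or continuity of optimal plans is assumed.

The regret $R_n$ weights each inferior step by its stationary gap. A step taken at an extreme state may lose more reward than this, so we also consider

$$\tilde R_n(\theta)=n\mu_\theta^*-E_\theta\sum_{t<n}r_{\phi_t}(X_t).$$

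Suppose that $J(\theta)=\{j^*\}$. As shown in section 4, there is a function $h$ with $|h(x)|\le C(1+|x|^p)$ such that the one-step losses

$$G_j(x)=\mu_\theta^*+h(x)-r_j(x)-Eh(\theta_jx+\varepsilon_0)$$

satisfy $G_{j^*}\equiv0$.

**THEOREM 3.** *Let $J(\theta)=\{j^*\}$.*

(i) *The rule $\phi^*$ has $\tilde R_n(\theta)=O((\log n)^{p/\alpha}\log\log n)$. This is $o(\log n)$ if $p<\alpha$.*

(ii) *If $\theta_1=\dots=\theta_L$ and the $r_j$ differ by constants, then $\tilde R_n(\theta)=R_n(\theta)+O(1)$ for every rule.*

(iii) *Suppose that $B(\theta)\ne\emptyset$, $p\le\alpha$, and $G_j(x)\ge C^{-1}(1+|x|^p)$ for all $x$ and all $j\ne j^*$. Then every consistent rule has $\liminf_n\tilde R_n(\theta)/(\log n)^{p/\alpha}>0$.*

For example, take $d=1$, $L=2$, $a=0$, $r_1(x)=-x^2$ and $r_2(x)=-x^2-b$, so that law $2$ is a treatment with price $b>0$. If $|\theta_2|\ge|\theta_1|$, then law $1$ is optimal and

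$$G_2(x)=b+\frac{\theta_2^2-\theta_1^2}{1-\theta_1^2}\,x^2.$$

Suppose that $\theta_1\ne0$, $(\theta_1,0)\in\Theta$, and $b$ is small, so that $B(\theta)\ne\emptyset$. If the treatment has no effect ($\theta_2=\theta_1$), the minimal loss of reward is $(\gamma(\theta)+o(1))\log\log n$. If it is harmful ($|\theta_2|>|\theta_1|$) and $\alpha\ge2$, the minimal loss is $(\log n)^{2/\alpha+o(1)}$, and for Gaussian noise it remains at least logarithmic. We do not close the gap of a factor $\log\log n$ between (i) and (iii).

## 4. Hitting probabilities, error bounds, and proof of Theorems 2 and 3.

Fix the true parameter $\theta$. All statements about phase $k$ are for $k$ larger than a nonrandom constant, which may depend on $\theta$. We use repeatedly that, for every fixed $s>0$,

$$k^s\tau\to0,\qquad \rho^k=o(\tau^s),\qquad U^{-1}=o(\tau^s). \tag{4.1}$$

Phase $k$ contains at most $k^5$ experiments and $k^6$ recorded transitions. A wait at level $u$ lasts at most $2ke^{(u+1/k)U}$ steps. Summing over phases shows that phase $k$ ends before time $e^{2kU}$.

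Call an experiment $(x,w)$ with waiting word $y$ *well aimed* if $|x-\xi_\theta(y,z)|\le\tau^2$ for some feasible $z$. Calibration experiments are always well aimed, since one can take $z=(0,\dots,0,f_i)$. Let $H_k$ be the event that no well-aimed experiment of phase $k$ is a miss.

**LEMMA 2.** $P_\theta(H_k^c)\le e^{-3kU}$.

*Proof.* Let $F$ be the event that $|\varepsilon_t|^\alpha\le k^2U$ for all $t\le e^{2kU}$. By (2.1), $P_\theta(F^c)\le C\exp(2kU-k^2U/2)$. On $F$, every state in phase $k$ has norm at most $C(k^2U)^{1/\alpha}$.

Condition on the history at the start of the wait for a well-aimed experiment at level $u\le k$. Let $\Gamma$ be the set of noise blocks $(z'_1,\dots,z'_k)$ with $|z'_s-(uU)^{1/\alpha}z_s|\le\tau^2U^{1/\alpha}$ for all $s$. By (2.2) and (4.1), $\sum_s|z'_s|^\alpha\le(u+1/(2k))U$ on $\Gamma$. A block of $k$ noise terms therefore falls in $\Gamma$ with probability at least

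$$\big(C^{-1}\tau^{2d}U^{d/\alpha}\big)^ke^{-(u+1/(2k))U}\ge e^{-(u+1/(2k))U}.$$

So the probability that none of the next $\lceil e^{(u+1/k)U}\rceil$ blocks falls in $\Gamma$ is at most $\exp(-e^{U/(2k)})$.

If a block falls in $\Gamma$ during the wait and $F$ occurs, then at the end of that block

$$|X_t-(uU)^{1/\alpha}x|\le C\big(\rho^kk^{2/\alpha}+k^{1/\alpha}\tau^2\big)U^{1/\alpha}\le\tau U^{1/\alpha}.$$

Hence $P_\theta(H_k^c)\le P_\theta(F^c)+k^5\exp(-e^{U/(2k)})\le e^{-3kU}$. ∎

Let $Z$ be the sum of $|\varepsilon_{t+1}|^\alpha$ over all transitions recorded in phase $k$. This is the residual of $\theta$ on those transitions.

**LEMMA 3.** *We have*

$$E_\theta e^{\min(Z,3kU)}\le e^{U/k},\qquad P_\theta\{Z>\sqrt U\}\le e^{-\sqrt U/3}. \tag{4.2}$$

*On $H_k$, the point $\theta'$ returned by a calibration of size $m$ in phase $k$ satisfies*

$$\|\theta'-\theta\|^\alpha\le C(1+Z/m)/U. \tag{4.3}$$

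*Proof.* Whether a transition is recorded is decided before its noise is drawn. Successive conditioning and (2.1) therefore give $E_\theta e^{sZ}\le(1-s)^{-k^6d/\alpha}$. Taking $s=1/2$ gives the second bound in (4.2). For the first, take $s=1-k^{-3}$ and use $\min(Z,3kU)\le sZ+3U/k^2$.

Let $\Lambda(\lambda)$ be the residual on the calibration, and let $Q(\lambda)=\sum|(\theta_{\phi_t}-\lambda_{\phi_t})X_t|^\alpha$ over the same transitions. On $H_k$, the starting states divided by $(U/2)^{1/\alpha}$ are within $C\tau$ of the basis vectors. Hence

$$C^{-1}mU\|\lambda-\theta\|^\alpha\le Q(\lambda)\le CmU\|\lambda-\theta\|^\alpha.$$

Also $Q\le2^\alpha(\Lambda+Z)$ and $\Lambda\le2^\alpha(Q+Z)$. Comparing $\theta'$ with a net point within $U^{-1/\alpha}$ of $\theta$ gives $Q(\theta')\le C(m+Z)$, and (4.3) follows. ∎

The alternatives that are hard to reject using optimal laws alone are described by

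$$B_k=\Big\{\lambda\in\Theta:\max_{j\in J}\|\lambda_j-\theta_j\|\le k^{-1/\alpha},\ \max_{j\in J}\Delta_j(\lambda)\ge\delta_k\Big\},\qquad B_\infty=\bigcap_{K}\operatorname{cl}\bigcup_{k\ge K}B_k.$$

For $\lambda\in B_k$, the numbers $\mu_j(\lambda_j)$ with $j\in J$ differ from one another by at most $2\omega(\zeta_k)<\delta_k$. So $J(\lambda)\cap J=\emptyset$, and therefore

$$B_\infty\subset B^+(\theta). \tag{4.4}$$

By compactness, every open set containing $B_\infty$ contains $B_k$ for large $k$. Write $\gamma_\infty=\gamma(\theta;B_\infty)$. Theorem 2 rests on the next two lemmas, which are proved at the end of the section.

**LEMMA 4.** *Let $T^\circ$ be the total number of unrecorded steps, over all phases, at which $\phi^*$ uses an inferior law. Then $E_\theta T^\circ<\infty$.*

**LEMMA 5.** *Let $\eta>0$. For large $k$, if $\|\hat\theta-\theta\|\le\tau$ and $\hat J=J$, there is an admissible schedule whose cost under $\theta$ is at most $(\gamma_\infty+\eta)\log k$.*

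*Proof of Theorem 2.* Let $\Omega_k=H_k\cap\{Z\le\sqrt U\}$. On $\Omega_k$, (4.3) gives $\|\hat\theta-\theta\|\le\tau^3\le\zeta_k$. Every gap is then estimated with error less than $\delta_k$, so $\hat J=J$.

A word has at most two charged changes for each inferior letter. Hence estimated and true costs agree up to a factor $1+o(1)$, uniformly over words. By Lemma 5, the chosen schedule has true cost at most $(\gamma_\infty+o(1))\log k$.

We next show that all tests are passed on $\Omega_k$. By (A2) and telescoping, corresponding products of $m$ matrices from $\hat\theta$ and from $\theta$ differ by at most $C_0^2m\rho^{m-1}\|\hat\theta-\theta\|$. Thus $|\xi_{\hat\theta}(y,z)-\xi_\theta(y,z)|\le C\tau^3$ for feasible $z$. Every scheduled experiment is therefore well aimed, and its wait ends with (3.2).

Consider one of these experiments, performed at level $u$, whose word starts at time $t$. Let $(x_s)$ be its noiseless path under $\hat\theta$. The errors $\chi_s=X_{t+s-1}-(uU)^{1/\alpha}x_s$ satisfy

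$$\chi_{s+1}=\theta_{w_s}\chi_s+(uU)^{1/\alpha}(\theta_{w_s}-\hat\theta_{w_s})x_s+\varepsilon_{t+s}.$$

The initial error and each of the last two terms have norm at most $\tau U^{1/\alpha}$. By (A2), $|\chi_s|\le C\tau U^{1/\alpha}$. So, uniformly in $\lambda\in\Theta$,

$$\big|X_{t+s}-\lambda_{w_s}X_{t+s-1}-(uU)^{1/\alpha}(\hat\theta_{w_s}-\lambda_{w_s})x_s\big|\le C\tau U^{1/\alpha}.$$

By (2.2), the residual of $\lambda$ on $e_1,\dots,e_i$, divided by $U$, differs from the sum in (3.3) by at most $Ck^6\tau^{\min(1,\alpha)}\le1/k$. Hence every test is passed, and step 4 is not used.

The calibration in step 1 costs $O(m_k)=o(\log k)$. The experiments of phase $k$ never cost more than $Ck^6$ in total, and $P_\theta(\Omega_k^c)\le2e^{-\sqrt U/3}$. Their expected cost is therefore at most $(\gamma_\infty+o(1))\log k$.

Let $k_n$ be the least $k\ge3$ with $\exp(k!)>n$. Because of step 5, time $n$ falls in a phase with index at most $k_n$. Each recorded word is preceded and followed by an unrecorded step. So every contribution to $Y_n$ is either counted in the cost of an experiment or involves an unrecorded inferior step. By Lemma 4,

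$$W_n(\theta)\le(\gamma_\infty+o(1))\log k_n!+CE_\theta T^\circ=(\gamma_\infty+o(1))\log\log n, \tag{4.5}$$

where we used $(k_n-1)!\le\log n<k_n!$.

Now (4.4) and Lemma 1(i) give (3.4). Since $S_n(\theta)\le2R_{n+1}(\theta)/\Delta_{\min}$, the rule is uniformly good, and Theorem 1 applies to it. Hence (3.5) holds whenever $B_\infty\subset\operatorname{cl}B(\theta)$, and in particular under the closure condition.

For the last assertion, let $B_k(\delta)$ be defined like $B_k$, with a fixed $\delta>0$ in place of $\delta_k$. As $k$ grows, these compact sets decrease to a subset of $B(\theta)$. Choose $k(1)<k(2)<\cdots$ so that $B_{k(i)}(1/i)$ lies in the $1/i$-neighborhood of $B(\theta)$, which is empty if $B(\theta)$ is. If $\delta_k\ge1/i$ for $k(i)\le k<k(i+1)$, then $B_\infty\subset\operatorname{cl}B(\theta)$. ∎

*Proof of Theorem 3.* Let $P$ be the transition kernel of law $j^*$. Its density is positive and continuous, so the chain is irreducible and aperiodic, and compact sets are small. Take a norm $|\cdot|_*$ in which $\theta_{j^*}$ is a strict contraction, and put $V(x)=1+|x|_*^p$. Then $PV\le\rho'V+C\mathbf 1_K$ for some $\rho'<1$ and some compact set $K$.

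Under these conditions, the geometric ergodic theorem [15, Theorem 15.0.1] gives $\sum_{t\ge0}|P^tr_{j^*}(x)-\mu_\theta^*|\le CV(x)$. Put $h=\sum_{t\ge0}(P^tr_{j^*}-\mu_\theta^*)$. Then $G_{j^*}\equiv0$ and $|G_j(x)|\le C(1+|x|^p)$.

By (A2), every moment of $|X_t|$ is bounded in $t$, under any rule. Telescoping gives

$$\tilde R_n(\theta)=E_\theta\sum_{t<n}G_{\phi_t}(X_t)+O(1). \tag{4.6}$$

(i) By (2.1) and (A2), $\max_{t\le n}|X_t|^\alpha\le C\log n$ outside an event of probability $O(n^{-3})$. By the Cauchy–Schwarz inequality, that event contributes $O(1)$ to (4.6). Hence $|\tilde R_n(\theta)|\le C(\log n)^{p/\alpha}R_n(\theta)+O(1)$, and Theorem 2 applies.

(ii) Here $G_j\equiv\Delta_j(\theta)$, so (4.6) is the assertion.

(iii) Take $\lambda\in B(\theta)$, and let $\sum'$ denote summation over the inferior times before $n$. By (2.9), $T_n\to\infty$ almost surely. The variables $\varepsilon_{\sigma_i+1}$ are i.i.d., so the strong law gives $\sum'|\varepsilon_{t+1}|^\alpha\le CT_n$ eventually. Using (2.9) and (2.10), almost surely for large $n$,

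$$\tfrac12\log n\le\Lambda_n(\lambda)\le C{\sum}'(1+|X_t|)^\alpha\le C(\log n)^{1-p/\alpha}{\sum}'(1+|X_t|^p).$$

The constants are nonrandom. The assertion follows from the hypothesis on $G_j$, (4.6), and Fatou's lemma. ∎

*Proof of Lemma 4.* Each phase has bounded length, so only large $k$ matter. An unrecorded step belongs to a wait in step 3 or uses a leader. We bound three contributions.

*Waits at level $1$.* On $H_k\cap\{Z\le3U\}$, (4.3) gives $\|\hat\theta-\theta\|^\alpha\le C/m_k\le\zeta_k^\alpha$, so $\hat J=J$. By Lemmas 2 and 3, $P_\theta\{\hat J\ne J\}\le e^{-2U}$. These waits therefore contribute at most $2k^5e^{(1+1/k)U}e^{-2U}$ to $E_\theta T^\circ$.

*Waits at levels $u>1$.* Such a wait uses an inferior law only if $\hat J\not\subset J$, and in that case $\theta\in\hat B$. The test preceding the wait was passed, so $Z\ge(u+3/k)U$. The length of the wait is then at most

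$$2ke^{(u+1/k)U}\le2ke^{-2U/k}e^{\min(Z,3kU)}.$$

By (4.2), these waits contribute at most $2k^5e^{-U/k}$.

*Leaders.* We claim that $j_k\in J$ on $H_k\cap\{Z<(k+3/k)U\}$. If $j_k$ is chosen in step 3, the last test shows that $\theta\notin\hat B$, so $\hat J\subset J$. If it is chosen in step 4, then (4.3) gives $\|\tilde\theta-\theta\|^\alpha\le C/m_k$, so $J(\tilde\theta)\subset J$. By Lemmas 2 and 3,

$$P_\theta\{j_k\notin J\}\le2e^{-(k+2/k)U}.$$

The leader $j_k$ is used in step 5 of phase $k$ and in the calibration waits of phase $k+1$. These waits are at level $1/2$, so the total is at most $3e^{kU}$ steps. The contribution is at most $6e^{-2U/k}$.

All three bounds are summable in $k$. ∎

*Proof of Lemma 5.* Begin the schedule with $k^3$ repetitions of the experiments $(f_i,j)$ for $1\le i\le d$ and $j\in J$, keeping the level at $1$. These cost nothing. If $\lambda\in\hat B\setminus B_k$, then $\|\lambda_j-\hat\theta_j\|\ge k^{-1/\alpha}/2$ for some $j\in J$. For such $\lambda$, this initial part contributes at least $C^{-1}k^2\ge k+1$ to the sum in (3.3).

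It remains to satisfy (3.3) on $B_k$. If $B_\infty=\emptyset$, then $B_k=\emptyset$ for large $k$, and we finish by setting the last level equal to $k$.

Suppose that $B_\infty\ne\emptyset$. Take a plan against $B_\infty$ whose ratio in (2.5) is less than $\gamma_\infty+\eta/3$, and repeat it $r$ times. Give the repeated plan its levels from (2.4), and precede it by two standard blocks, during which the level is kept at $1$. Call the result a *cycle*, with experiments $e_i$, nondecreasing levels $v_i$, and final level $K>1$.

The two blocks contribute at least $2$, so

$$\sum_{l\le i}v_{l-1}I_{e_l}(\theta,\lambda)\ge v_i+1\qquad(\lambda\in B_\infty,\ v_i>1). \tag{4.7}$$

By Lemma 1(ii), we can fix $r$ so large that the cycle costs at most $(\gamma_\infty+\eta/2)\log K$.

The cycle has finitely many experiments, with starting points of the form $\xi_\theta(y,z)$. Extend each $y$ to length $k$ by prefixing optimal laws, and each $z$ by prefixing zeros. Replace the starting point by $\xi_{\hat\theta}(y,z)$. By continuity and compactness, for large $k$, (4.7) remains true for all $\lambda\in B_k$ with $\hat\theta$ in place of $\theta$ and $v_i+1/2$ on the right.

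Append copies $g=0,1,\dots$ of this cycle, multiplying the levels of copy $g$ by $K^g$. At an index with $v_i>1$, copy $g$ alone contributes at least $K^g(v_i+1/2)$, so (3.3) holds. At an index with $v_i=1$ in a copy $g\ge1$, the level is $K^g$, and (3.3) is inherited from the end of the preceding copy.

Stop when the level first reaches or exceeds $k$, and lower that last level to $k$. At most $\lceil\log k/\log K\rceil$ copies are used. The schedule has at most $dLk^3+O(\log k)\le k^4$ experiments, so it is admissible. Its cost is at most $(\gamma_\infty+\eta/2)(\log k+\log K)$, which is at most $(\gamma_\infty+\eta)\log k$ for large $k$. ∎
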